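\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{te}{Theorem}[section]
\newtheorem*{ass}{Assumption}

\newcommand{\rn}{\mathbb{R}^n}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{A Short Convergence Proof for the Subsampled Line Search\\ Spectral Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SLiSeS method of Bellavia, Kreji\'c, Krklec Jerinki\'c and Raydan minimizes a finite sum by taking several spectral gradient steps on each mini-batch. We give a short proof of its almost sure convergence theorem. The hypotheses of that theorem force every mini-batch to supply a descent direction, up to a vanishing error. The random step length can therefore be replaced by a deterministic one before any expectation is taken, and a telescoping sum finishes the proof. The argument uses no Hessians, no variance bound and no martingale convergence theorem. Short additions cover the modified method, nonuniform sampling, and convergence of the whole sequence of gradients to zero.
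\end{abstract}

\section{Introduction}

Consider the finite-sum problem
\begin{equation}\label{prb}
\min_{x\in\rn} f(x):=\frac1N\sum_{i=1}^N f_i(x),
\end{equation}
whose terms are smooth and bounded from below but need not be convex. When $N$ is large, an iterative method usually works at iteration $k$ with a random sample $\N_k$ of $S$ indices, through the estimators
$$
f_{\N_k}(x)=\frac1S\sum_{i\in\N_k}f_i(x),\qquad g_k=\nabla f_{\N_k}(x_k).
$$

The spectral step length of Barzilai and Borwein \cite{BB} has been combined with such estimators in several ways; see, e.g., \cite{bkm,tmdq}. The SLiSeS method \cite{slises} holds each sample fixed for $m$ iterations, so that the spectral quotient is formed from gradients of a single function. A related scheme with additional sampling and adaptive sample sizes is studied in \cite{krt}. The main convergence result for SLiSeS is \cite[Theorem 3.2]{slises}. It states that, for uniform sampling, $\liminf_k\|\nabla f(x_k)\|=0$ almost surely (a.s.) under a smoothness assumption, a variance bound, and a bound on the expected positive part of $\nabla f(x_k)^Tg_k$.

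Two features separate this result from the classical theory of stochastic gradients. Each sample is reused, and the step length depends on the sample. The second feature can bias a method even when its steps diminish \cite{oll}. The proof in \cite{slises}, which is the only one known to us, first bounds the line search steps from below. It then expands the successive gradients in products of Hessians, writing out the case $m=3$, and estimates the conditional expectations of the remainders by the variance bound. The expectation of the leading term is split according to the sign of $\nabla f(x_k)^Tg_k$, as in \cite{trish}. The Robbins--Siegmund theorem \cite{rs} gives the conclusion.

Our contribution is a simpler proof. It rests on the observation that the hypotheses imply
$$
\nabla f(x_k)^Tg_k\ge -Ck^{-\delta}\qquad\text{for \emph{every} sample that can be drawn at iteration $k$,}
$$
with constants $C,\delta>0$. The step length can then be replaced by its deterministic lower bound on every realization, at a summable cost. The only conditional expectation left to compute is that of $g_k$. Sample reuse is handled by one Lipschitz estimate, valid for all $m$, and the line search by noting that it eventually accepts its first trial step. We obtain the full theorem with two hypotheses removed: the variance bound and the existence of second derivatives.

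The other ingredients are known. Like \cite{slises}, we apply the descent lemma once every $m$ iterations. Regarding several steps as one perturbed gradient step is customary for incremental methods \cite{bt}. Bounding stochastic gradients by function values, in place of a variance assumption, follows \cite{lhlt}; see also \cite{kr}. Weighting the resulting recursion by a convergent product is a standard device, used in \cite{lhlt,rs}.

Section 2 recalls the algorithm. Section 3 proves the main theorem and then derives the other convergence theorems of \cite{slises} from the same inequalities. Section 4 contains closing remarks.

\section{The SLiSeS Framework}

The method of \cite{slises} consists of the following two procedures. We write $\Pi(c)=\min\{\gamma_{\max},\max\{\gamma_{\min},c\}\}$.

\medskip
\noindent{\bf Algorithm 1: SLiSeS}
\begin{itemize}
\item[S0] Fix $x_0\in\rn$, $\eta\in(0,1)$, integers $1\le S\le N$ and $m\ge1$, bounds $0<\gamma_{\min}\le1\le\gamma_{\max}<\infty$, and a summable sequence $t_k\ge0$. Start with $k=0$.
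\item[S1] If $m$ divides $k$, draw a sample $\N_k$ of size $S$. Otherwise keep $\N_k=\N_{k-1}$.
\item[S2] Evaluate $g_k=\nabla f_{\N_k}(x_k)$.
\item[S3] If $m>1$ and $m$ divides $k$, put $c_k=1/\|g_k\|$. Otherwise put
$$c_k=\frac{\|x_k-x_{k-1}\|^2}{(x_k-x_{k-1})^T(g_k-g_{k-1})}.$$
\item[S4] Put $\gamma_k=\Pi(c_k)/k$.
\item[S5] Put $d_k=-\gamma_kg_k$.
\item[S6] Obtain $\alpha_k$ from Algorithm 2.
\item[S7] Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to S1.
\end{itemize}

\noindent{\bf Algorithm 2: LSP (Line Search Procedure)}
\begin{itemize}
\item[S1] Start with $\alpha=1$.
\item[S2] Stop and return $\alpha_k=\alpha$ if
\begin{equation}\label{armijo}
f_{\N_k}(x_k+\alpha d_k)\le f_{\N_k}(x_k)+\eta\alpha g_k^Td_k+t_k.
\end{equation}
\item[S3] If $\alpha>0.1$ and
$$
\tilde\alpha=\frac{-\alpha^2g_k^Td_k}{2\,(f_{\N_k}(x_k+\alpha d_k)-f_{\N_k}(x_k)-\alpha g_k^Td_k)}
$$
lies in $[0.1\alpha,0.9\alpha]$, replace $\alpha$ by $\tilde\alpha$. Otherwise halve $\alpha$. Return to S2.
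\end{itemize}

Steps S3 and S4 of Algorithm 1 need a convention when $k=0$ or a denominator vanishes. Any deterministic convention will do if $\gamma_0>0$ and
\begin{equation}\label{gam}
\gamma_{\min}/k\le\gamma_k\le\gamma_{\max}/k,\qquad k\ge1.
\end{equation}
We use no other property of the spectral coefficient.

An iteration $k$ is called \emph{outer} if $m$ divides $k$, and \emph{inner} otherwise. Let $\F_k$ be the $\sigma$-algebra generated by $\N_0,\dots,\N_{k-1}$. The iterate $x_k$ is $\F_k$-measurable and takes finitely many values, so every function of it is integrable.

\section{Convergence analysis}

We begin with two deterministic lemmas. The main theorem is proved in Subsection 3.1.1, and nothing after that point is needed for it. Subsections 3.1.2 and 3.2 treat the modified algorithm, and Subsection 3.3 treats convergence of the whole sequence. For ease of comparison, the assumptions keep their labels from \cite{slises}. Assumptions A2 and A5 of that paper will not be needed, and we omit twice continuous differentiability from A1.

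\begin{ass}[\bf A1]
Each $f_i$ is bounded from below and differentiable, and $\nabla f_i$ is Lipschitz continuous with constant $L>0$.
\end{ass}

Adding constants to the $f_i$ does not change the iterates, so we assume throughout that $f_i\ge1$. Every average $\phi$ of some of the $f_i$ has an $L$-Lipschitz gradient, and hence satisfies the descent lemma
\begin{equation}\label{descent}
\phi(x+v)\le\phi(x)+\nabla\phi(x)^Tv+\tfrac L2\|v\|^2.
\end{equation}
The choice $\phi=f_i$, $v=-\nabla f_i(x)/L$ gives $\|\nabla f_i(x)\|^2\le2Lf_i(x)\le2LNf(x)$. By the triangle inequality, every such average, including $f_{\N_k}$ and $f$, satisfies
\begin{equation}\label{self}
\|\nabla\phi(x)\|^2\le2LNf(x).
\end{equation}

\begin{lemma}\label{ls}
Suppose that A1 holds. Then LSP terminates with $\alpha_k\in(0,1]$, and $\alpha_k=1$ if $L\gamma_k\le2(1-\eta)$.
\end{lemma}

\begin{proof}
By \eqref{descent}, the test \eqref{armijo} is passed whenever $L\alpha\gamma_k\le2(1-\eta)$. The first trial is $\alpha=1$, and each rejection multiplies $\alpha$ by a factor in $[0.1,0.9]$.
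\end{proof}

For an outer iteration $k$, put
$$
\tau_k=\sum_{j=k}^{k+m-1}\alpha_j\gamma_j,\qquad Z_k=\nabla f(x_k)^Tg_k.
$$
The next lemma says that the $m$ steps taken with one sample act like the single step $-\tau_kg_k$.

\begin{lemma}\label{block}
Suppose that A1 holds. If $k$ is an outer iteration and $L\tau_k\le1/2$, then
$$
f(x_{k+m})\le(1+8NL^2\tau_k^2)f(x_k)-\tau_kZ_k.
$$
\end{lemma}

\begin{proof}
Let $R=\sqrt{2LNf(x_k)}$, which bounds $\|g_k\|$ and $\|\nabla f(x_k)\|$ by \eqref{self}, and let $M=\max_{k\le j<k+m}\|g_j\|$. The points $x_k,\dots,x_{k+m}$ lie within distance $\tau_kM$ of $x_k$. Since the sample does not change, $\|g_j-g_k\|\le L\tau_kM$ for $k\le j<k+m$. Thus $M\le R+M/2$, that is, $M\le2R$. As $x_{k+m}-x_k=-\sum_{j=k}^{k+m-1}\alpha_j\gamma_jg_j$, we get
\begin{equation}\label{drift}
\max_{k\le j\le k+m}\|x_j-x_k\|\le2\tau_kR,\qquad \|x_{k+m}-x_k+\tau_kg_k\|\le2L\tau_k^2R.
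\end{equation}
Now \eqref{descent} gives $f(x_{k+m})\le f(x_k)-\tau_kZ_k+2L\tau_k^2R^2+\frac L2(2\tau_kR)^2$, which is the claim.
\end{proof}

\subsection{Uniform sampling}

Let $s$ be the number of possible samples. In this subsection each of them has probability $1/s$, given $\F_k$, at every outer iteration $k$. Then $E[g_k|\F_k]=\nabla f(x_k)$, and so
\begin{equation}\label{unb}
E[Z_k|\F_k]=\|\nabla f(x_k)\|^2.
\end{equation}

\subsubsection{Subsampling strategies}

Write $z^+=\max\{z,0\}$ and $z^-=z^+-z\ge0$.

\begin{ass}[\bf A3]
For some $C,\theta>0$ and $0<\delta<1$, every outer iteration $k\ge1$ satisfies
$$
E[Z_k^+|\F_k]\le\frac\theta s\|\nabla f(x_k)\|^2+\frac{C}{sk^\delta}.
$$
\end{ass}

In \cite{slises} the left-hand side is written as $P(B_k)E[Z_k|\F_k,B_k]$, where $B_k=\{Z_k\ge0\}$ and the probability is used conditionally on $\F_k$. The following result is \cite[Theorem 3.2]{slises} without its hypothesis A2, which asks that $E[\|g_k-\nabla f(x_k)\|^2|\F_k]$ be bounded by a constant at the outer iterations.

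\begin{te}\label{main}
Suppose that A1 and A3 hold and that $s\ge\theta$. Then the iterates of SLiSeS satisfy $\liminf_{k\to\infty}\|\nabla f(x_k)\|=0$ a.s.
\end{te}

\begin{proof}
Fix an outer iteration $k_0\ge2mL\gamma_{\max}/(1-\eta)$, and let $k$ range over $K=\{k_0,k_0+m,k_0+2m,\dots\}$. Lemma \ref{ls} and \eqref{gam} give $\alpha_k=1$ and
\begin{equation}\label{tau}
\frac{\gamma_{\min}}k\le\tau_k\le\frac{m\gamma_{\max}}k\le\frac1{2L}.
\end{equation}

Given $\F_k$, let $z_1,\dots,z_s$ be the values of $Z_k$ for the $s$ possible samples. Then \eqref{unb} and A3 read
$$
\sum_{i=1}^sz_i=s\|\nabla f(x_k)\|^2,\qquad\sum_{i=1}^sz_i^+\le\theta\|\nabla f(x_k)\|^2+Ck^{-\delta}.
$$
Subtraction yields
\begin{equation}\label{key}
(s-\theta)\|\nabla f(x_k)\|^2+\sum_{i=1}^sz_i^-\le Ck^{-\delta}.
\end{equation}
Since $s\ge\theta$, we have $Z_k\ge-Ck^{-\delta}$ whichever sample is drawn. By \eqref{tau}, it follows that $(\tau_k-\gamma_{\min}/k)Z_k\ge-Cm\gamma_{\max}k^{-1-\delta}$. Inserting this in Lemma \ref{block} and using $f\ge1$, we obtain
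\begin{equation}\label{path}
f(x_{k+m})\le(1+\beta_k)f(x_k)-\frac akZ_k,
\end{equation}
where $a=\gamma_{\min}$, and the numbers $\beta_k=8N(Lm\gamma_{\max})^2k^{-2}+Cm\gamma_{\max}k^{-1-\delta}$ are summable.

The coefficients in \eqref{path} are deterministic, so \eqref{unb} gives
\begin{equation}\label{cond}
\frac ak\|\nabla f(x_k)\|^2\le(1+\beta_k)f(x_k)-E[f(x_{k+m})|\F_k].
\end{equation}
Let $w_k=\prod_{j\in K,\,j\ge k}(1+\beta_j)<\infty$. The right-hand side of \eqref{cond} is nonnegative, so we may multiply it by $w_{k+m}\ge1$. Its expectation then becomes $w_kE[f(x_k)]-w_{k+m}E[f(x_{k+m})]$, which telescopes. Therefore
\begin{equation}\label{sum}
E\Big[\sum_{k\in K}\frac ak\|\nabla f(x_k)\|^2\Big]\le w_{k_0}E[f(x_{k_0})]<\infty.
\end{equation}
The series is thus finite a.s. Since $\sum_{k\in K}1/k=\infty$, the theorem follows.
\end{proof}

\noindent{\bf Remark.} If $s>\theta$, then \eqref{key} alone gives $\|\nabla f(x_k)\|^2\le Ck^{-\delta}/(s-\theta)$ at the outer iterations. The algorithm plays a role only in the case $s=\theta$. That case includes the full-sample method, for which A3 always holds with $s=\theta=1$.

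\subsubsection{Algorithmic modifications}

The modified SLiSeS algorithm of \cite[Subsection 3.1.2]{slises} has two further constants $\tilde\gamma,\delta>0$. It differs from Algorithm 1 as follows.
\begin{itemize}
\item At outer iterations, $\gamma_k=\tilde\gamma/k$ and $\alpha_k=1$.
\item At inner iterations, $\gamma_k=\Pi(c_k)/k^{1+\delta}$ and $\alpha_k$ is computed by LSP.
\end{itemize}
Lemmas \ref{ls} and \ref{block} do not use \eqref{gam}, so they still apply. The next result is \cite[Theorem 3.3]{slises} without A2.

\begin{te}\label{modi}
Suppose that A1 holds and the sampling is uniform. Then the iterates of modified SLiSeS satisfy $\liminf_{k\to\infty}\|\nabla f(x_k)\|=0$ a.s.
\end{te}

\begin{proof}
Let $b=\tilde\gamma+m\gamma_{\max}$, and define $K$ as before from an outer iteration $k_0\ge2Lb$. For $k\in K$ we have
$$
0\le\tau_k-\frac{\tilde\gamma}k\le\frac{m\gamma_{\max}}{k^{1+\delta}},\qquad \tau_k\le\frac bk\le\frac1{2L}.
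$$
Also $|Z_k|\le2LNf(x_k)$ by \eqref{self}. Hence Lemma \ref{block} gives \eqref{path}, whichever sample is drawn, with
$$
a=\tilde\gamma,\qquad\beta_k=8NL^2b^2k^{-2}+2LNm\gamma_{\max}k^{-1-\delta}.
$$
These $\beta_k$ are summable, so \eqref{cond}, \eqref{sum} and the conclusion follow as in Theorem \ref{main}.
\end{proof}

\subsection{Nonuniform sampling}

Now suppose that, at an outer iteration $k$ and given $\F_k$, the $S$ indices of the sample are drawn independently, each being equal to $j$ with probability $p_j^k$. Repeated indices are counted with multiplicity in $f_{\N_k}$.

\begin{ass}[\bf A4]
For some $M_3\ge0$ and $\varepsilon>0$, we have $|p_j^k-1/N|\le M_3k^{-\varepsilon}$ for all $j$ and all outer iterations $k\ge1$.
\end{ass}

We recover \cite[Theorem 3.4]{slises} without its hypothesis A5, which is a bound of the form $\|\nabla f_i(x)\|\le M_1+M_2\|\nabla f(x)\|$.

\begin{te}\label{nonuni}
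Suppose that A1 and A4 hold. Then the iterates of modified SLiSeS satisfy $\liminf_{k\to\infty}\|\nabla f(x_k)\|=0$ a.s.
\end{te}

\begin{proof}
The proof of Theorem \ref{modi} established \eqref{path} for every sample. By A4 and \eqref{self},
\begin{align*}
E[Z_k|\F_k]&=\|\nabla f(x_k)\|^2+\sum_{j=1}^N\Big(p_j^k-\frac1N\Big)\nabla f(x_k)^T\nabla f_j(x_k)\\
&\ge\|\nabla f(x_k)\|^2-2LN^2M_3k^{-\varepsilon}f(x_k).
\end{align*}
So \eqref{cond} holds once the summable term $2LN^2M_3\tilde\gamma k^{-1-\varepsilon}$ is added to $\beta_k$. Then \eqref{sum} and the conclusion follow as before.
\end{proof}

\subsection{P-L and strongly convex functions}

Let $f^*=\inf f$. The function $f$ satisfies the Polyak--\L ojasiewicz (P-L) condition if, for some $\mu>0$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$. Theorems 3.5 and 3.6 of \cite{slises} treat strongly convex and P-L functions along the subsequence $\{x_{mk-1}\}$. Both follow, for the whole sequence, once the lower limit above is shown to be a limit. This kind of strengthening is standard for gradient methods with diminishing steps; see \cite{ais,bt,lm}. Here, and only here, we use Doob's theorem that a nonnegative supermartingale converges a.s.\ to a finite limit \cite[Chapter 11]{williams}.

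\begin{te}\label{limit}
Under the assumptions of any one of Theorems \ref{main}, \ref{modi} and \ref{nonuni}, $\nabla f(x_k)\to0$ a.s. If $f$ also satisfies the P-L condition, then $f(x_k)\to f^*$ a.s. If $f$ is strongly convex, then $x_k$ converges a.s.\ to the solution $x^*$ of \eqref{prb}.
\end{te}

\begin{proof}
Put $r_k=\|\nabla f(x_k)\|$. By \eqref{cond}, $\{w_kf(x_k)\}_{k\in K}$ is a nonnegative supermartingale. Together with \eqref{sum}, this shows that a.s.\ $\{f(x_k)\}_{k\in K}$ is bounded and $\sum_{k\in K}r_k^2/k<\infty$. Fix such a realization. Since $\tau_k=O(1/k)$, \eqref{drift} provides $D<\infty$ such that
\begin{equation}\label{slow}
|r_j-r_k|\le L\|x_j-x_k\|\le D/k,\qquad k\in K,\quad k\le j\le k+m.
\end{equation}
Consequently,
$$
|r_{k+m}^3-r_k^3|\le\frac{3D}k\Big(r_k+\frac Dk\Big)^2\le\frac{6Dr_k^2}k+\frac{6D^3}{k^3}.
$$
The right-hand side is summable over $K$, so $\{r_k\}_{k\in K}$ converges. Its limit is zero because $\sum_{k\in K}r_k^2/k<\infty$. By \eqref{slow}, the whole sequence $\{r_k\}$ tends to zero. Finally, the P-L condition gives $0\le f(x_k)-f^*\le r_k^2/(2\mu)$, and strong convexity with modulus $\mu$ gives $\|x_k-x^*\|\le r_k/\mu$.
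\end{proof}

\section{Conclusions}

The convergence theory of SLiSeS reduces to inequality \eqref{path}, which holds for every sample and has deterministic coefficients. For the original method it holds because A3 with $s\ge\theta$ limits the ascent that any one sample can cause. For the modified method it holds because the sample-dependent part of the step lengths is summable. Neither case requires second derivatives, a variance bound or a similarity condition on the $f_i$.

Like the analysis in \cite{slises}, ours sees the spectral coefficient only through its safeguards. It therefore applies to any other rule for computing $c_k$ from the samples drawn so far, and it does not account for the practical advantage of spectral steps reported there.

\end{document}
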